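\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\supp}{\operatorname{supp}}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\dmax}{d_{\max}}
\newcommand{\simplex}{\Delta_{n-1}}

\title{Exact peeling with a nearly linear number of pivots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an active-set algorithm that exactly computes the peel of a finite metric space of strict negative type, i.e., the distribution of maximal quadratic entropy. On any $n$ points of a Euclidean space of any dimension, it uses $O(n\log^{3/2}n)$ pivots and $O(n^{2.53})$ arithmetic operations. Neither bound depends on the distances. By comparison, Huntsman's peeling theorem gives an approximation in $O(n^{\omega+1})$ operations, and the exact peel after a number of further steps that is only shown to be finite. Our bounds also hold for ultrametrics, for spherical data bounded away from antipodality, and for the maximum-diversity distribution of a Euclidean set at any scale. They follow from a theorem for all strict negative type metrics in which a Hardy-type constant replaces the condition number.
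\end{abstract}

\section{\label{sec:Introduction}Introduction}

Outliers and diverse representatives of a data set can be found together, by weighting the points so that two independent samples are as far apart as possible on average. For a metric of strict negative type there is exactly one such distribution. Huntsman calls it the \emph{peel}, and has applied it to text embeddings \cite{huntsman2025peeling} and to estimating local dimension \cite{huntsman2026neighborhoods}.

The peeling theorem \cite[Theorem 2]{huntsman2025peeling} approximates the peel of $n$ points in $O(n^{\omega+1})$ operations, where $\omega\ge2$ is the exponent of matrix multiplication. An ascent phase then reaches the exact peel, but no polynomial bound on its length is given. Interior-point methods are polynomial, but their cost grows with the bit length of the distances. Exactness matters here, because the applications use the support of the peel, and a nearly optimal distribution need not have the right support.

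This paper shows that for Euclidean data the exact peel can be found within a smaller bound than the one above for the approximation, whatever the value of $\omega$. We change the rule by which the ascent phase admits a point, so that it accounts for how far mass must travel to reach that point. An inequality of Hardy type (\S\ref{sec:Preliminaries}) then bounds the number of pivots for every strict negative type metric (\S\ref{sec:theorem}). The constant in this inequality is $O(\sqrt{\log n})$ for every Euclidean set, however ill-conditioned its distance matrix may be. We also treat spherical and hyperbolic metrics, and diversity at positive scale (\S\ref{sec:applicability}). The appendices contain the proofs.

\section{\label{sec:Preliminaries}Peels, energy, and localization}

Let $d$ be the matrix of a metric on $[n]=\{1,\dots,n\}$, with $n\ge2$ and largest entry $\dmax$. The \emph{energy} of a vector $v$ with $1^Tv=0$ is
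$$\E(v):=-v^Tdv.$$
The metric is \emph{negative type} if $\E\ge0$, and \emph{strict negative type} if $\E(v)>0$ for $v\ne0$. We use the same terms for symmetric matrices that are not metrics. In the strict case, which we assume throughout, $\sqrt{\E}$ is a Euclidean norm on $1^\perp$, with $\E(e_i-e_j)=2d_{ij}$. The \emph{quadratic entropy} $q(p):=p^Tdp$ is then strictly concave on the probability simplex $\simplex$. The \emph{peel} and its value are
$$p_*:=\argmax_{p\in\simplex}q(p),\qquad c_*:=q(p_*).$$

For nonempty $\J\subseteq[n]$, let $p^\J$ be the maximizer of $q$ among vectors of any sign that are supported in $\J$ and sum to one. It is the unique such vector whose image under $d$ is constant on $\J$, so it solves a linear system. Call $p\in\simplex$ \emph{balanced} if $p=p^{\supp p}$. Equivalently, the \emph{violations}
$$V_i:=(dp)_i-q(p)$$
vanish on $\supp p$. Point masses are balanced, and so is the peel.

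Write $B(i,r):=\{j:d_{ij}\le r\}$ and $\nu(U):=\sum_{j\in U}\nu_j$. For $\mu,\nu\in\simplex$, let
$$\rho_i(\mu,\nu):=\min\{r\ge0:\nu(B(i,r))\ge\mu_i/2\}.$$
This is how far from $i$ one must look to collect from $\nu$ half of the mass that $\mu$ places at $i$. The \emph{localization constant} $\kappa(d)$ is the least $\kappa\ge1$ such that
\begin{equation}
\label{eq:localization}
\sum_i\mu_i^2\,\rho_i(\mu,\nu)\le\kappa\,\E(\mu-\nu)\qquad\text{for all }\mu,\nu\in\simplex.
\end{equation}
Like Hardy's inequality, \eqref{eq:localization} bounds a distance-weighted sum of squares by an energy.

The constant is always finite. Indeed, $\rho_i>0$ forces $\nu_i<\mu_i/2$ and hence $\mu_i^2\le4(\mu_i-\nu_i)^2$. Therefore $\kappa(d)\le4\dmax/\lambda_2$, where $\lambda_2$ is the least energy of a unit vector. However, $\kappa(d)$ can be far smaller than this condition number.

\begin{example}
Take the isosceles space of \cite{huntsman2025peeling}, with $d_{12}=d_{13}=1$ and $d_{23}=\delta\le1$. The vector $e_2-e_3$ shows that $\dmax/\lambda_2\ge1/\delta$. The space is planar, so Lemma \ref{lem:fixedDimension} below gives $\kappa(d)\le8\sqrt{10}$ for every $\delta$.
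\end{example}

\section{\label{sec:theorem}The exact peeling theorem}

\subsection{\label{sec:algorithm}Maximizing quadratic entropy by local transfers}

Let $p\ne p_*$ be balanced. A \emph{transfer} is a triple $(i,\tau,U)$ with $i\in[n]$, $U\subseteq[n]$, and
$$V_i>0,\qquad 0<\tau\le p(U),\qquad 2\tau\max_{j\in U}d_{ij}\le V_i.$$
It takes mass $\tau$ proportionally from $U$ and places it at $i$. We will see that this raises $q$ by at least the \emph{score} $\tau V_i$. The largest score is
\begin{equation}
\label{eq:score}
G(p):=\max_{i:V_i>0}\ \max_{j\ne i}\ V_i\cdot\min\left\{p(B(i,d_{ij})),\frac{V_i}{2d_{ij}}\right\}.
\end{equation}
Thus a small violation next to a large mass can outrank a large violation far from the support.

Each \emph{round} of Algorithm \ref{alg:ExactPeel}, i.e., each pass through its outer loop, makes a transfer of nearly maximal score, or a Frank--Wolfe step if that promises more. It then restores balance. A \emph{pivot} is the insertion or deletion of one index of the working set $\J$. An \emph{operation} is an exact arithmetic operation or comparison. We write $p|_U$ for $p$ with its entries outside $U$ set to zero.

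\begin{algorithm}
\caption{\textsc{ExactPeel}$(d)$}
\label{alg:ExactPeel}
\begin{algorithmic}[1]
\REQUIRE Strict negative type metric $d$ on $[n]$
\STATE $\J\leftarrow\{1\}$;\quad $p\leftarrow e_1$
\WHILE{$\max_jV_j>0$, where $V=dp-q(p)1$}
\STATE find a transfer $(i,\tau,U)$ with $\tau V_i\ge G(p)/3$
\STATE $k\leftarrow\argmax_jV_j$;\quad $\theta\leftarrow V_k/(2V_k+q(p))$
\IF{$\tau V_i\ge\theta V_k$}
\STATE $p\leftarrow p+\tau\,(e_i-p|_U/p(U))$ \COMMENT{local transfer}
\ELSE
\STATE $p\leftarrow p+\theta\,(e_k-p)$ \COMMENT{Frank--Wolfe step}
\ENDIF
\STATE $\J\leftarrow\supp p$;\quad $y\leftarrow p^\J$
\WHILE{$\min_jy_j<0$}
\STATE $\lambda\leftarrow\min\{p_j/(p_j-y_j):y_j<0\}$;\quad $p\leftarrow p+\lambda(y-p)$
\STATE $\J\leftarrow\supp p$;\quad $y\leftarrow p^\J$
\ENDWHILE
\STATE $p\leftarrow y$
\ENDWHILE
\RETURN $p$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[exact peeling theorem]
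\label{thm:main}
Let $d$ be a strict negative type metric on $[n]$, and put $\kappa:=\kappa(d)$ and $n_*:=|\supp p_*|$.
\begin{enumerate}
\item[(i)] Algorithm \ref{alg:ExactPeel} returns $p_*$ exactly after $O(\kappa n\log(\kappa n))$ rounds and pivots.
\item[(ii)] It has deterministic implementations that use $O(\kappa n^3\log(\kappa n))$ operations with only rank-one matrix updates, and $O(\kappa n^{2.529}\log(\kappa n))$ operations with fast matrix multiplication.
\item[(iii)] After $s$ rounds, the iterate $p\in\simplex$ satisfies
$$1-\frac{q(p)}{c_*}\le\min\left\{\frac4{s+4},\ \exp\left(-\frac{s}{600\,\kappa n_*}\right)\right\}.$$
\end{enumerate}
All implied constants are absolute. \qed
\end{theorem}

The proof is in \S\ref{sec:mainProof}. The algorithm needs neither $\kappa$ nor coordinates for the points. Inserting the bound on $\kappa$ from Theorem \ref{thm:kappa} below gives the following.

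\begin{corollary}
\label{cor:Euclidean}
Given the distance matrix of any $n$ distinct points of $\R^m$, Algorithm \ref{alg:ExactPeel} computes the exact peel with $O\bigl(n\log n\cdot\sqrt{\min\{m,\log n\}}\bigr)$ pivots and $O(n^{2.53})$ operations. Without fast matrix multiplication, $O(n^3\log^{3/2}n)$ operations suffice. \qed
\end{corollary}

The peel of a regular $n$-gon is uniform by symmetry, so any method that starts at a point mass needs $n-1$ pivots on it. The pivot count is therefore optimal up to the logarithmic factors. With classical linear algebra, the whole computation costs only $O(\log^{3/2}n)$ times as much as one Gaussian elimination on $d$.

\subsection{\label{sec:earlier}Relation to earlier algorithms}

The closest result is the peeling theorem itself. In \cite[\S G]{huntsman2025peeling}, termination of the ascent is proved by noting that no support recurs, which leaves an exponential bound. The anytime rate $4/(s+4)$ is also proved there, and we include the Frank--Wolfe step only to retain it. The same appendix derives from \cite{lacoste2015} a linear rate for an away-step method, with rate constant $\lambda_2/(2n\|d\|_2)$. That constant has no positive lower bound even on planar triangles, whereas ours is $\Omega(1/(n_*\sqrt{\log n}))$ on all Euclidean sets. The later paper \cite{huntsman2026neighborhoods} still gives a weakly polynomial bound for exact peeling, of the kind supplied by \cite{monteiro1989}, and \cite{huntsman2026sketches} accelerates the evaluation of $q$ but does not treat its maximization.

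Several ingredients are borrowed. The inner loop is that of Wolfe \cite{wolfe1976} and Lawson and Hanson \cite{lawson1974}, and it is also used in \cite{huntsman2025peeling}. Fujishige, Kitahara and V\'egh \cite{fujishige2023} alternate this loop with first-order steps, and bound the number of rounds in terms of a circuit imbalance of the data. Transfers are akin to the pair updates with second-order selection used for support vector machines \cite{fan2005}. Turning geometric convergence into exact termination by counting combinatorial events goes back to \cite{tardos1986,vavasis1996}; see \cite{vegh2016} for quadratic flow problems. What we add is \eqref{eq:localization} and an amortized form of such counting. Each halving of the error costs a number of rounds proportional to the number of events at nearby error levels, and there are only $O(n)$ events in all.

Bounds of this size are not available for the general problems that peeling resembles. Wolfe's method can take exponentially many steps on the minimum-norm-point problem, to which linear programming reduces \cite{deloera2020}. Linear programming has recently been shown to be strongly polynomial, but the best exponent we know of is $50$ \cite{li2026}. We make no claim of a bound in terms of $n$ alone for \emph{all} strict negative type metrics, nor of a bound for the unmodified ascent rule of \cite{huntsman2025peeling}.

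\section{\label{sec:applicability}Applicability to Euclidean, spherical, and hyperbolic metrics}

\subsection{\label{sec:kappa}Localization constants of common metrics}

Write $M^{\circ a}$ for an entrywise power. Negative definiteness on $1^\perp$ is an open condition, so every strict negative type metric has an exponent $\wp>1$ for which $d^{\circ\wp}$ is negative type (see \cite{li2010} for estimates). The first part of the next theorem therefore applies to every metric covered by Theorem \ref{thm:main}. The proof is in \S\ref{sec:kappaProof}.

\begin{theorem}
\label{thm:kappa}
The following hold for metrics $d$ on $[n]$, with absolute implied constants.
\begin{enumerate}
\item[(a)] If $d^{\circ\wp}$ is negative type and $1<\wp\le2$, then $\kappa(d)=O\bigl((\log n)^{1/\wp}/(\wp-1)\bigr)$.
\item[(b)] For points of $\R^m$, $\kappa(d)=O\bigl(\sqrt{\min\{m,\log n\}}\bigr)$.
\item[(c)] For points of a unit sphere of any dimension, with the geodesic distance and no antipodal pair, $\kappa(d)=O\bigl(\sqrt{\log n}/(\pi-\dmax)\bigr)$.
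\item[(d)] For points of a real hyperbolic space of any dimension, $\kappa(d)=O\bigl((1+\dmax)\sqrt{\log n}\bigr)$. \qed
\end{enumerate}
\end{theorem}

Part (a) applies to subsets of $L^\wp$ \cite{schoenberg1938}. It applies to ultrametrics with $\wp=2$, since the square of an ultrametric is an ultrametric and ultrametrics are negative type. Part (c) gives $\kappa=O(\sqrt{\log n})$ for any normalized embeddings whose cosine similarities are at least, say, $-0.9$. In each of these cases (with $\wp$ fixed), the exact peel costs $O(n^{2.53})$ operations. Near-duplicate points and nested clusters have no effect on the bounds.

\subsection{\label{sec:positiveScale}An application to diversity at positive scale}

The peel arises in \cite{huntsman2025peeling} from maximizing diversity for the similarity matrix $Z_{ij}=\exp(-td_{ij})$ in the limit $t\downarrow0$. For fixed $t>0$, Leinster and Meckes \cite{leinster2016} proved that a single distribution maximizes the diversities of all orders, including the diversity $1/(p^TZp)$ of order two. They also asked for classes of spaces on which it can be found in polynomial time. Bouafia \cite{bouafia2026} recently gave an algorithm with $O(n^4)$ operations for weighted trees. For Euclidean sets the problem is a convex quadratic program, and it turns out to be a Euclidean peeling problem itself.

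\begin{corollary}
\label{cor:diversity}
Let $d$ be Euclidean and $t>0$. Then $11^T-Z$ is a Euclidean metric, and its peel is the distribution that maximizes diversity of every order for $Z$. Given $Z$, this distribution can be computed exactly with $O(n\log^{3/2}n)$ pivots and $O(n^{2.53})$ operations, uniformly in $t$. \qed
\end{corollary}

The proof is in \S\ref{sec:diversityProof}.

\appendix

\section{\label{sec:mainProof}Proof of Theorem \ref{thm:main}}

We first show that a round makes good progress whenever a few points account for much of the remaining error (\S\ref{sec:round}). We then bound the number of points needed at each error level (\S\ref{sec:levels}), sum over levels (\S\ref{sec:count}), and count operations (\S\ref{sec:cost}).

\subsection{\label{sec:round}Progress in one round}

For $1^Tv=0$, expanding $q$ gives
\begin{equation}
\label{eq:Taylor}
q(p+v)=q(p)+2v^Tdp-\E(v).
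\end{equation}
No shift of mass away from a point of $\supp p_*$ can raise $q$. Hence the \emph{slacks}
$$\sigma_j:=c_*-(dp_*)_j$$
are nonnegative and vanish on $\supp p_*$. For $p\in\simplex$, let $h:=c_*-q(p)$ be its error. Applying \eqref{eq:Taylor} at $p_*$ and at $p$ gives $h=2\sigma^Tp+\E(p_*-p)=2V^Tp_*-\E(p_*-p)$. Consequently
\begin{equation}
\label{eq:gap}
\E(p_*-p)\le h\le2V^Tp_*.
\end{equation}
In particular, the algorithm can only stop at $p_*$. It does stop there, because then $V=-\sigma$. In the rest of \S\S\ref{sec:round}--\ref{sec:levels}, $p\ne p_*$ is balanced and $G:=G(p)$.

\begin{lemma}[Gain of a round]
\label{lem:round}
We have $G\le h$. A round that starts at $p$ inserts at most one index into $\J$, ends at a balanced distribution, and raises $q$ by at least $\max\{G/3,\ h^2/(4c_*)\}$.
\end{lemma}

\begin{proof}
Let $(i,\tau,U)$ be a transfer and $\bar p:=p|_U/p(U)$. The vector $p+\tau(e_i-\bar p)$ is in $\simplex$ because $\tau\le p(U)$. Balance gives $(e_i-\bar p)^Tdp=V_i$, while
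$$\E(e_i-\bar p)=2(d\bar p)_i-q(\bar p)\le2\max_{j\in U}d_{ij}\le V_i/\tau.$$
By \eqref{eq:Taylor}, the transfer raises $q$ by at least $2\tau V_i-\tau V_i=\tau V_i$. It follows that $G\le h$.

For the Frank--Wolfe step, $0<\theta\le1/2$ and $\E(e_k-p)=2V_k+q(p)$. By \eqref{eq:Taylor} its gain is $\theta V_k=V_k^2/(2V_k+q(p))$. This increases with $V_k$, and $V_k\ge h/2$ by \eqref{eq:gap}, so the gain is at least $h^2/(4c_*)$. The algorithm takes the step with the larger guarantee. Either step adds at most one point to the support.

Whenever $y$ is computed, it maximizes $q$ on an affine space that contains the current $p$. By concavity, $q$ does not decrease along the segment from $p$ to $y$. Each pass through the inner loop stops where the first coordinate vanishes, so it keeps $p$ in $\simplex$ and shrinks $\J$. The loop therefore ends. At that point $y\ge0$ and $dy$ is constant on $\J\supseteq\supp y$, so $y$ is balanced.
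\end{proof}

\begin{lemma}[Nearby mass limits a violation]
\label{lem:violation}
If $w>0$ and $p(B(i,r))\ge w/2$, then
$$wV_i\le\max\bigl\{2G,\ w\sqrt{2Gr}\bigr\}.$$
\end{lemma}

\begin{proof}
We may assume $V_i>0$. Then $p_i=0$, so $r>0$. The transfer with $U=B(i,r)$ and $\tau=\min\{w/2,V_i/(2r)\}$ shows that $G\ge\min\{wV_i/2,\ V_i^2/(2r)\}$.
\end{proof}

\begin{lemma}[A small witness forces a large score]
\label{lem:witness}
Suppose that $\mu\in\simplex$ and $\I\subseteq[n]$ satisfy $\E(\mu-p)\le4h$ and $\sum_{i\in\I}\mu_iV_i\ge h/4$. Then $G\ge h/(200\kappa|\I|)$.
\end{lemma}

\begin{proof}
For each $i\in\I$ with $\mu_i>0$, apply Lemma \ref{lem:violation} with $w=\mu_i$ and $r=\rho_i(\mu,p)$. Summing, and using Cauchy--Schwarz and \eqref{eq:localization}, we get
$$\frac h4\le2|\I|G+\sqrt{2G}\sum_{i\in\I}\mu_i\sqrt{\rho_i(\mu,p)}\le2|\I|G+\sqrt{8\kappa|\I|Gh}.$$
If $G<h/(200\kappa|\I|)$, the right side is less than $h/100+h/5<h/4$, a contradiction.
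\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
By \eqref{eq:gap}, Lemma \ref{lem:witness} applies with $\mu=p_*$ and $\I=\supp p_*$. By Lemma \ref{lem:round}, each round then multiplies the relative error $\varepsilon:=h/c_*$ by at most $1-1/(600\kappa n_*)$. It also multiplies $\varepsilon$ by at most $1-\varepsilon/4$, and so raises $1/\varepsilon$ by at least $1/4$. Both bounds follow, since initially $\varepsilon=1$.
\end{proof}

\subsection{\label{sec:levels}Critical levels}

The witness $\supp p_*$ is wasteful. At a given error level, some parts of the peel are already matched by $p$, some are too light to matter, and some are clustered so tightly that they act as one point. We make this precise with the single-linkage hierarchy, which is used only in the analysis.

Start with the partition of $[n]$ into singletons, and repeatedly merge two parts at least distance from each other, breaking ties arbitrarily. Call the $2n-1$ sets that occur \emph{clusters}. Let $\ell(C)$ be the distance at which the cluster $C$ was formed, with $\ell=0$ for singletons. For $C\ne[n]$, let $C^+$ be its parent. Then
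\begin{equation}
\label{eq:linkage}
\ell(C)\le\ell(C^+)=\min_{i\in C,\,j\notin C}d_{ij},\qquad\operatorname{diam}C\le(n-1)\,\ell(C).
\end{equation}
The last inequality holds for every cluster, since $C$ is connected by steps of length at most $\ell(C)$. Put
$$w(C):=p_*(C),\qquad a(C):=w(C)^2\ell(C),\qquad b(C):=w(C)^2\ell(C^+),$$
so that $a(C)\le b(C)\le a(C^+)$. The \emph{critical levels} are the following numbers, listed with multiplicity:
\begin{itemize}
\item $a(C)$, for each cluster $C$;
\item $b(C)$, for each cluster $C\ne[n]$;
\item $w(C)\sigma_j$, for each cluster $C\ne[n]$ and each $j\in C$ with $a(C)<w(C)\sigma_j<b(C)$.
\end{itemize}
This list does not depend on the iterate $p$.

\begin{lemma}[Few levels]
\label{lem:few}
There are at most $5n$ critical levels.
\end{lemma}

\begin{proof}
There are fewer than $4n$ of the first two kinds. A level of the third kind requires $w(C)\ell(C)<\sigma_j<w(C)\ell(C^+)$. The clusters that contain a given $j$ form a chain, along which
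$$w(C)\ell(C)\le w(C)\ell(C^+)\le w(C^+)\ell(C^+).$$
The corresponding open intervals are thus disjoint, and each $j$ contributes at most one level.
\end{proof}

Let $N:=128\kappa n^3$, so that $\sqrt{2n/N}\le1/(8n)$. Let $k(h)$ be the number of critical levels in the \emph{window} $[h/N,Nh]$.

\begin{proposition}[Only nearby levels slow the ascent]
\label{prop:levels}
For every balanced $p\ne p_*$ we have $k(h)\ge1$ and
$$G\ge\frac{h}{400\,\kappa\,k(h)}.$$
\end{proposition}

\begin{proof}
\emph{Coarsening the peel.} Call a cluster \emph{small} if $a(C)<h/N$. Singletons are small. The cluster $[n]$ is not, since $a([n])\ge\dmax/n\ge h/n$. The maximal small clusters therefore partition $[n]$, and each has a parent that is not small. Let $\mathcal P$ consist of the maximal small clusters with $w(C)>0$. For $C\in\mathcal P$, let $i_C$ maximize $V_i$ over $C\cap\supp p_*$, and set
$$\mu:=\sum_{C\in\mathcal P}w(C)\,e_{i_C}\in\simplex.$$
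Then $V^T\mu\ge V^Tp_*\ge h/2$. Since $\mu-p_*=\sum_{C\in\mathcal P}\sum_{j\in C}(p_*)_j(e_{i_C}-e_j)$, the triangle inequality for $\sqrt\E$ and \eqref{eq:linkage} give
$$\sqrt{\E(\mu-p_*)}\le\sum_{C\in\mathcal P}w(C)\sqrt{2n\ell(C)}=\sum_{C\in\mathcal P}\sqrt{2n\,a(C)}\le n\sqrt{2nh/N}\le\sqrt h.$$
With \eqref{eq:gap}, this yields $\E(\mu-p)\le4h$.

Call $C\in\mathcal P$ \emph{active} if $w(C)V_{i_C}\ge h/(4n)$, and let $\I:=\{i_C:C\text{ is active}\}$. The other clusters contribute at most $h/4$ to $V^T\mu$. Hence $\sum_{i\in\I}\mu_iV_i\ge h/4$, and $\I$ is nonempty. By Lemma \ref{lem:witness}, it suffices to show that $|\I|\le2k(h)$.

We will charge each active cluster $C$ to a level in the window. Write $i:=i_C$ and $w:=w(C)$. If $b(C)$ is in the window, we charge $C$ to $b(C)$. Two cases remain.

\emph{The case $b(C)>Nh$.} Let $\rho:=\rho_i(\mu,p)$. By \eqref{eq:localization},
$$w^2\rho\le4\kappa h<Nh<w^2\ell(C^+).$$
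So $B(i,\rho)\subseteq C$ by \eqref{eq:linkage}. This ball has $p$-mass at least $w/2$, so there is some $j\in C\cap\supp p$. Balance gives $V_i=(dp)_i-(dp)_j$, and $i\in\supp p_*$ gives $\sigma_j=(dp_*)_i-(dp_*)_j$. Thus $V_i-\sigma_j=(e_i-e_j)^Td(p-p_*)$. By Cauchy--Schwarz for $\E$ and \eqref{eq:gap},
$$w\,|V_i-\sigma_j|\le w\sqrt{2d_{ij}h}\le\sqrt{2n\,a(C)\,h}\le\frac h{8n}.$$
Now $wV_i\ge h/(4n)$ because $C$ is active. Lemma \ref{lem:violation} and $G\le h$ give $wV_i\le\max\{2h,\sqrt{8\kappa}\,h\}\le3\kappa h$. Therefore
$$a(C)<\frac hN\le\frac h{8n}\le w\sigma_j\le4\kappa h\le Nh<b(C).$$
So $w\sigma_j$ is a critical level of the third kind and lies in the window. We charge $C$ to it.

\emph{The case $b(C)<h/N$.} We show that $a(C^+)$ is in the window, and charge $C$ to it. Since $C^+$ is not small, $a(C^+)\ge h/N$. Suppose that $a(C^+)>Nh$. Put $\ell:=\ell(C^+)$, and choose $j\in C^+$ with $W:=(p_*)_j\ge w(C^+)/n$. By \eqref{eq:localization} and \eqref{eq:gap},
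$$W^2\ell>Nh/n^2\ge\kappa h\ge W^2\rho_j(p_*,p).$$
Hence $p(B(j,\ell))\ge W/2$. As $d_{ij}\le(n-1)\ell$, also $p(B(i,n\ell))\ge W/2$. Lemma \ref{lem:violation} and $G\le h$ now give $V_i\le\max\{2h/W,\sqrt{2hn\ell}\}$. From $w^2\ell<h/N$ and $W^2\ell>Nh/n^2$ we get $w/W<n/N$. So
$$wV_i\le\max\left\{\frac{2nh}N,\ h\sqrt{\frac{2n}N}\right\}\le\frac h{8n},$$
which is impossible for an active cluster.

A level of the second or third kind is charged only by the cluster that defines it. A level of the first kind is charged only by the two children of its cluster. Thus $|\I|\le2k(h)$.
\end{proof}

\subsection{\label{sec:count}Counting rounds and pivots}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
For $u\in\mathbb Z$, let $R_u$ be the number of rounds that start with $2^{u-1}<h\le2^u$. Let $k_u$ be the number of critical levels in $[2^{u-1}/N,2^uN]$. In each such round $1\le k(h)\le k_u$, so by Lemma \ref{lem:round} and Proposition \ref{prop:levels} the error drops by at least $2^{u-1}/(1200\kappa k_u)$. Thus $R_u=0$ if $k_u=0$, and $R_u\le1200\kappa k_u+1$ otherwise. In either case, $R_u\le1201\kappa k_u$.

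A level $\Lambda$ is counted by $k_u$ only if $\Lambda/N\le2^u\le2N\Lambda$. This holds for at most $2\log_2N+2$ integers $u$. By Lemma \ref{lem:few}, the total number of rounds is
$$\sum_uR_u\le1201\kappa\cdot5n\cdot(2\log_2N+2)=O(\kappa n\log(\kappa n)).$$
So the algorithm stops, necessarily at $p_*$. Each round inserts at most one index. Since $\J$ starts as a singleton and is never empty, there are no more deletions than insertions.
\end{proof}

\subsection{\label{sec:cost}Counting operations}

After sorting the rows of $d$, one can evaluate \eqref{eq:score} exactly in $O(n^2)$ operations per round. The factor $3$ in the algorithm allows a faster search, using landmarks as in the distance oracles of Thorup and Zwick \cite{thorup2005}.

\begin{lemma}[Finding a transfer]
\label{lem:pricing}
After $O(n^2\log n)$ operations of preprocessing, a transfer of score at least $G(p)/3$ can be found from $p$ and $V$ in $O(n^{3/2}\log n)$ operations.
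\end{lemma}

\begin{proof}
Sort each row of $d$, and let $S_i$ consist of the first $\lceil\sqrt n\rceil$ points in row $i$. In any subfamily of the sets $S_i$, some point belongs to at least a $1/\sqrt n$ fraction. Choosing such points greedily, at a cost of $O(n^{3/2})$ each, gives a set $H$ of size $O(\sqrt n\log n)$ that meets every $S_i$. Fix $\hat\imath\in H\cap S_i$ for each $i$, and define
$$U(i,r):=\begin{cases}B(i,r)&\text{if }r<d_{i\hat\imath},\\ B(\hat\imath,2r)&\text{otherwise.}\end{cases}$$
These sets increase with $r$, and $B(i,r)\subseteq U(i,r)\subseteq B(i,3r)$. Each is an initial segment either of $S_i$ or of a sorted row indexed by $H$.

Given $p$, compute its partial sums along all these lists in $O(n^{3/2}\log n)$ operations. Any $p(U(i,r))$ can then be found in $O(\log n)$ operations. For $V_i>0$ and $r\in\{d_{ij}:j\ne i\}$, let
$$\tau(i,r):=\min\{p(U(i,r)),\ V_i/(6r)\}.$$
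If this is positive, then $(i,\tau(i,r),U(i,r))$ is a transfer. By \eqref{eq:score}, the best of these transfers has score at least $G(p)/3$. The first argument of the minimum is nondecreasing in $r$ and the second is decreasing. Bisection for their crossing therefore maximizes $\tau(i,\cdot)$ in $O(\log^2n)$ operations for each $i$.
\end{proof}

For the linear systems we use lazy updates of an inverse, following Sankowski \cite{sankowski2004}. Let $\mathrm{MM}(n,\beta)\ge n^2$ be the cost of multiplying an $n\times\beta$ matrix by a $\beta\times n$ matrix.

\begin{lemma}[Performing a pivot]
\label{lem:pivot}
For any integer $1\le\beta\le n$, the quantities $p^\J$, $q(p^\J)$ and $dp^\J$ can be maintained with $O(n^2)$ initial operations and $O(n\beta+\mathrm{MM}(n,\beta)/\beta)$ amortized operations per pivot.
\end{lemma}

\begin{proof}
When several indices change at once, process them singly with the insertion first, so that $\J$ is never empty. Define a matrix $M_\J$ indexed by $\{0\}\cup[n]$ as follows. Column $0$ is $\binom{0}{-1}$. Column $j\in[n]$ is $\binom{1}{de_j}$ if $j\in\J$, and $\binom{0}{-e_j}$ otherwise. For a vector $z$, let $y\in\R^n$ agree with $z$ on $\J$ and vanish elsewhere. The system $M_\J z=e_0$ reads
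$$1^Ty=1,\qquad(dy)_j=z_0\quad(j\in\J),\qquad(dy)_j=z_0+z_j\quad(j\in[n]\setminus\J).$$
Its solution has $y=p^\J$ and $z_0=q(p^\J)$, and it determines $dp^\J$. The matrix is invertible: if $M_\J z=0$, then $1^Ty=0$ and $y^Tdy=z_01^Ty=0$, so $y=0$ and then $z=0$.

Let $\mathsf M$ collect $e_0$ and all $2n+1$ possible columns. We store $T:=M_{\J_0}^{-1}\mathsf M$ for a reference set $\J_0$. Initially $\J_0=\{1\}$. Then $M_{\J_0}$ differs from $-I$ in two columns, so $T$ costs $O(n^2)$.

Let $F$ be the symmetric difference of $\J$ and $\J_0$. The matrix $P:=M_{\J_0}^{-1}M_\J$ agrees with $I$ outside the columns $F$, and its columns in $F$ are columns of $T$. Hence $\det P_{F,F}=\det P\ne0$, and the Woodbury identity gives
\begin{equation}
\label{eq:Woodbury}
P^{-1}=I-(P-I)_{\cdot,F}\,(P_{F,F})^{-1}\,I_{F,\cdot}.
\end{equation}
A pivot adds or removes one row and the matching column of $P_{F,F}$. While $|F|\le\beta$, the block inverse formula updates $(P_{F,F})^{-1}$ in $O(\beta^2)$ operations, and \eqref{eq:Woodbury} gives $z=P^{-1}(M_{\J_0}^{-1}e_0)$ in $O(n\beta)$. After every $\beta$ pivots, reset $\J_0\leftarrow\J$ and $T\leftarrow P^{-1}T$. By \eqref{eq:Woodbury}, this costs $O(\mathrm{MM}(n,\beta))$.
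\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Apart from the tasks in Lemmas \ref{lem:pricing} and \ref{lem:pivot}, the algorithm uses $O(n)$ operations per round and per pivot. With $\beta=1$, a pivot is a rank-one update and costs $O(n^2)$. With $\beta=\lceil n^{0.529}\rceil$, we have $\mathrm{MM}(n,\beta)=O(n^{2.058})$ by Le Gall and Urrutia \cite{legall2018}, so a pivot costs $O(n^{1.529})$. Both bounds dominate the cost of finding a transfer. Multiplying by the count in part (i) completes the proof.
\end{proof}

\section{\label{sec:kappaProof}Proof of Theorem \ref{thm:kappa}}

We write the distance as a mixture of compactly supported kernels and estimate one scale at a time. Comparison with a localized kernel at a single scale is a classical way to bound eigenvalues of distance matrices \cite{ball1992,narcowich1991}, and it gives bounds in terms of the least distance. Here the nonnegativity of $\mu$, $\nu$ and the kernel takes the place of separation between the points.

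\subsection{A bound in terms of the dimension}

The definitions of $\rho_i$ and $\E$ do not use the triangle inequality, and neither does the next lemma.

\begin{lemma}[Localization in $\R^m$]
\label{lem:fixedDimension}
Let $1<\wp\le2$, let $x_1,\dots,x_n\in\R^m$, and let $d_{ij}=\|x_i-x_j\|^{2/\wp}$. Then \eqref{eq:localization} holds with
$$\kappa=\kappa_{m,\wp}:=\frac{4\wp}{\wp-1}\,(5m)^{1/\wp}.$$
\end{lemma}

\begin{proof}
\emph{The kernel.} Let $\xi(z):=(1-\|z\|^2)_+^m$ on $\R^m$, and put
$$K(x):=\|\xi\|_2^{-2}\int\xi(z)\,\xi(z-2x)\,\mathrm dz.$$
The function $K$ is radial and positive definite. It satisfies $0\le K\le1=K(0)$, and it vanishes for $\|x\|\ge1$. In polar coordinates, with $\mathrm B$ the beta function,
$$\frac{\|\nabla\xi\|_2^2}{\|\xi\|_2^2}=4m^2\,\frac{\mathrm B(m/2+1,\,2m-1)}{\mathrm B(m/2,\,2m+1)}=\frac{5m^3}{2(2m-1)}\le\frac{5m^2}2.$$
Since $\xi$ is radial, $\|x\cdot\nabla\xi\|_2^2=\|x\|^2\|\nabla\xi\|_2^2/m$. Therefore
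$$1-K(x)=\frac{\|\xi-\xi(\cdot-2x)\|_2^2}{2\|\xi\|_2^2}\le\frac{2\|x\cdot\nabla\xi\|_2^2}{\|\xi\|_2^2}\le5m\|x\|^2.$$

For $r>0$, define the positive semidefinite matrix $K^{(r)}_{ij}:=K\bigl((x_i-x_j)/r^{\wp/2}\bigr)$. Each entry is a function of $d_{ij}/r$ alone, and vanishes if $d_{ij}\ge r$. By scaling, $\int_0^\infty(1-K^{(r)}_{ij})\,\mathrm dr=A\,d_{ij}$ for a constant $A$ with
$$0<A\le\int_0^\infty\min\{1,5mr^{-\wp}\}\,\mathrm dr=\frac{\kappa_{m,\wp}}4.$$
For $v:=\mu-\nu$ we have $1^Tv=0$, and so
\begin{equation}
\label{eq:mixture}
A\,\E(v)=\int_0^\infty v^TK^{(r)}v\,\mathrm dr.
\end{equation}

\emph{One scale.} Fix $r$. Let $u_i:=\mu_i$ if $\rho_i(\mu,\nu)>r$, and $u_i:=0$ otherwise. If $\rho_i>r$, then $(K^{(r)}\nu)_i\le\nu(B(i,r))<\mu_i/2$. The entries of $K^{(r)}$ are nonnegative and $\mu\ge u\ge0$, so $u^TK^{(r)}\mu\ge u^TK^{(r)}u\ge\|u\|^2$. Together these give
$$u^TK^{(r)}v\ge u^TK^{(r)}u-\tfrac12\|u\|^2\ge\tfrac12u^TK^{(r)}u.$$
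Expanding $(v-u/2)^TK^{(r)}(v-u/2)\ge0$, we conclude that
$$v^TK^{(r)}v\ge\tfrac14u^TK^{(r)}u\ge\tfrac14\sum_{i:\rho_i>r}\mu_i^2.$$
Integrating over $r$ in \eqref{eq:mixture} gives $\sum_i\mu_i^2\rho_i\le4A\,\E(v)$.
\end{proof}

\subsection{Removing the dimension}

A random projection that roughly preserves distances can change the energy of a particular vector a great deal. However, it preserves energy in expectation up to a scalar factor, and that is enough.

\begin{proof}[Proof of Theorem \ref{thm:kappa}(a) and (b)]
If $d^{\circ\wp}$ is negative type, Schoenberg's theorem \cite{schoenberg1938} gives points $x_i\in\R^n$ with $d_{ij}=\|x_i-x_j\|^{2/\wp}$. Let $k:=\lceil8\ln n\rceil$, and let $\Pi$ be a $k\times n$ matrix of independent centered Gaussians of variance $1/k$. Put $d^\Pi_{ij}:=\|\Pi(x_i-x_j)\|^{2/\wp}$, and define $\E^\Pi$ and $\rho^\Pi_i$ from $d^\Pi$.

Fix $\mu,\nu\in\simplex$ and let $v:=\mu-\nu$. For $x\ne0$, the ratio $\|\Pi x\|^2/\|x\|^2$ has the law of $\chi_k^2/k$. So $\mathbb E\,d^\Pi=\alpha d$, where $\alpha:=\mathbb E(\chi_k^2/k)^{1/\wp}\in(0,1]$ by Jensen's inequality. Hence $\mathbb E\,\E^\Pi(v)=\alpha\,\E(v)$.

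The standard tail bound \cite[Lemma 2.2]{dasgupta2003} gives
$$\mathbb P(\chi_k^2\le k/4)\le(e^{3/4}/4)^{k/2}\le e^{-k/4}\le n^{-2}.$$
Thus $d^\Pi\ge d/4$ entrywise with probability at least $1/2$. On that event, $\rho_i^\Pi\ge\rho_i/4$ for all $i$. Applying Lemma \ref{lem:fixedDimension} to $d^\Pi$ and taking expectations,
$$\frac18\sum_i\mu_i^2\rho_i\le\mathbb E\sum_i\mu_i^2\rho_i^\Pi\le\kappa_{k,\wp}\,\alpha\,\E(v).$$
So $\kappa(d)\le8\kappa_{k,\wp}$, which proves (a). Part (b) follows from (a) and Lemma \ref{lem:fixedDimension}, both with $\wp=2$.
\end{proof}

\subsection{Spheres and hyperbolic spaces}

In both cases we compare with a Euclidean metric. Let $\gamma_k:=4^{-k}\binom{2k}k$, a decreasing sequence. For $|z|\le1$ we have the absolutely convergent series
\begin{gather}
\sqrt{1-z}=1-\sum_{k\ge1}\frac{\gamma_k}{2k-1}z^k,\qquad\arccos z=\frac\pi2-\sum_{k\text{ odd}}\frac{\gamma_{(k-1)/2}}{k}z^k,\label{eq:series1}\\
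\log\bigl(1+\sqrt{1-z}\bigr)=\log2-\sum_{k\ge1}\frac{\gamma_k}{2k}z^k.\label{eq:series2}
\end{gather}
Entrywise integer powers of a positive semidefinite matrix are positive semidefinite by the Schur product theorem. Again fix $\mu,\nu\in\simplex$ and let $v:=\mu-\nu$.

\begin{proof}[Proof of Theorem \ref{thm:kappa}(c)]
Let $\Gamma$ be the Gram matrix of the unit vectors $x_i$, and let $\delta:=\pi-\dmax>0$. Give the $2n$ distinct points $x_1,\dots,x_n,-x_1,\dots,-x_n$ the Euclidean metric $d'(x,y):=\|x-y\|/\sqrt2=\sqrt{1-x^Ty}$. On these points consider the distributions $\mu':=\frac12(\mu,\nu)$ and $\nu':=\frac12(\nu,\mu)$, and use primes for the associated energy and radii. Since $\mu'-\nu'=\frac12(v,-v)$, the even powers in \eqref{eq:series1} cancel, and
$$\E'(\mu'-\nu')=\sum_{k\text{ odd}}\frac{\gamma_k}{2k-1}\,v^T\Gamma^{\circ k}v\le\sum_{k\text{ odd}}\frac{\gamma_{(k-1)/2}}k\,v^T\Gamma^{\circ k}v=\E(v).$$

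Geodesic distance is at most $3d'$, and the geodesic distance from $x_i$ to any $-x_j$ is at least $\delta$. If $3r<\min\{\rho_i,\delta\}$, the $d'$-ball of radius $r$ about $x_i$ therefore contains only points $x_j$ with $j\in B(i,3r)$. Its $\nu'$-mass is less than $\mu_i/4=\mu'_i/2$. As $\rho_i,\delta\le\pi$, this shows that
$$\rho_i'\ge\tfrac13\min\{\rho_i,\delta\}\ge\frac{\delta\rho_i}{3\pi}.$$
Consequently $\sum_i\mu_i^2\rho_i\le(12\pi/\delta)\,\kappa(d')\,\E(v)$. Part (b) applied to $d'$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kappa}(d)]
In the Klein model, the points are vectors $x_i$ in the open unit ball, and
$$\log\cosh d_{ij}=-\tfrac12\log(1-\|x_i\|^2)-\tfrac12\log(1-\|x_j\|^2)-\sum_{k\ge1}\frac{(x_i^Tx_j)^k}k.$$
So $\log\cosh d$ is negative type, as in \cite{faraut1974}. By Schoenberg's theorem, the matrix $\Gamma_{ij}:=\exp(-2\log\cosh d_{ij})$ is positive semidefinite. It has unit diagonal, so $d'_{ij}:=\sqrt{1-\Gamma_{ij}}=\tanh d_{ij}$ is a Euclidean metric. Since $d_{ij}=\log\cosh d_{ij}+\log(1+d'_{ij})$, the series \eqref{eq:series1} and \eqref{eq:series2} give
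$$\E(v)\ge\sum_{k\ge1}\frac{\gamma_k}{2k}\,v^T\Gamma^{\circ k}v\ge\frac12\sum_{k\ge1}\frac{\gamma_k}{2k-1}\,v^T\Gamma^{\circ k}v=\frac12\E'(v).$$
Moreover $\rho_i'=\tanh\rho_i\ge\rho_i/(1+\rho_i)\ge\rho_i/(1+\dmax)$. Hence $\kappa(d)\le2(1+\dmax)\,\kappa(d')$, and part (b) applies.
\end{proof}

\section{\label{sec:diversityProof}Proof of Corollary \ref{cor:diversity}}

\begin{proof}
For $a>0$ and $r\ge0$, the classical subordination formula reads
$$e^{-ar}=\frac a{2\sqrt\pi}\int_0^\infty e^{-\eta r^2}\,e^{-a^2/(4\eta)}\,\eta^{-3/2}\,\mathrm d\eta.$$
Using it with $a=1$ and $a=2$, at $r$ and at $0$, we obtain
$$(1-e^{-r})^2=2(1-e^{-r})-(1-e^{-2r})=\frac1{\sqrt\pi}\int_0^\infty\bigl(1-e^{-\eta r^2}\bigr)\bigl(e^{-1/(4\eta)}-e^{-1/\eta}\bigr)\,\eta^{-3/2}\,\mathrm d\eta.$$
Set $r=td_{ij}$. The second factor in the integrand is positive, and Gaussian kernel matrices on Euclidean space are positive semidefinite. So $(11^T-Z)^{\circ2}$ is negative type. By Schoenberg's theorem, $11^T-Z$ is the distance matrix of $n$ distinct Euclidean points. In particular it is strict negative type.

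On $\simplex$ we have $p^T(11^T-Z)p=1-p^TZp$. The peel of $11^T-Z$ is therefore the unique maximizer of the diversity of order two. It must be the distribution of \cite{leinster2016} that maximizes all orders at once. The bounds follow from Corollary \ref{cor:Euclidean}.
\end{proof}

\end{document}
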